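# Convergence and Oscillation of ADMM for Finding Cheeger Cuts via 1-Laplacian of Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu proposed an alternating direction method of multipliers for the 1-Laplacian formulation of the Cheeger cut problem, and proved that its iterates are bounded when the penalties satisfy $r_2>78d_{\max}r_1$. We remove this condition and describe the long-time behavior of the method. Let $\Lambda$ be the largest Laplacian eigenvalue. If $r_2/r_1$ stays above $2\Lambda$ by a fixed margin, then from any initial guess the iterates eventually remain within $O((r_1r_2)^{-1/2})$ of a single point that minimizes the objective on its own cell. For large $r_1r_2$, after finitely many steps the thresholded iterates have a constant cut value that no subset of the cut improves. Neither the threshold $2\Lambda$ nor the order $(r_1r_2)^{-1/2}$ can be improved in general. We also characterize the graphs on which the method can converge. For an infinite family of graphs, it fails to converge for all penalties and all initial guesses.

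**AMS subject classifications:** 05C85, 65K10, 90C26

**Key words:** Cheeger cuts, 1-Laplacian of graphs, alternating direction method of multipliers, convergence analysis.

## 1. Introduction

Many clustering tasks ask for a division of a graph into two sizeable parts joined by few edges. The Cheeger cut is a standard model for this, and computing it is NP-hard. Chang [3] showed that its value is the first nonzero eigenvalue of the graph 1-Laplacian, and also the minimum of the total variation $I$ over a non-convex union $\pi$ of simplex cells. Descent methods with convergence guarantees for this and equivalent formulations include the inverse power method [8], the steepest descent method [2], the cell descent method [4] and the simple inverse power method [14].

Zhu [17] applied the alternating direction method of multipliers (ADMM), with penalties $r_1$ and $r_2$, to the minimization of $I$ over $\pi$. The main result, [17, Theorem 4.1], states that the iterates are bounded, and so have a convergent subsequence, under an inequality that simplifies to

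$$r_2>78\,d_{\max}\,r_1, \tag{1.1}$$

where $d_{\max}$ is the largest degree. It gives no information on the cluster points or on the resulting cuts.

The general theory of non-convex ADMM does not supply this information. The results of [12, 15, 16] require a smooth block. Lin *et al.* [13] recently proved convergence with a fixed penalty for the same type of splitting, assuming subtransversality and a uniformly prox-regular constraint set. The set $\pi$ is in general not prox-regular, and we shall see that their conclusion fails for it. Dao and Tam [6] allow finite unions of convex sets and obtain local convergence near fixed points, but here there may be no fixed point. See also [1] for splitting methods without weak convexity.

Closer in spirit is the work on subgradient methods for locally Lipschitz tame functions. Josz and Lai [9] proved that constant-step iterates eventually stay near the critical set. Lai and Song [10] bounded the diameter of a subgradient sequence by the change in function values, by following the sequence between strata; see also [5]. We borrow this idea in Lemma 4.3. The error terms in [10] accumulate when the step size is constant, whereas we need an error that is independent of the number of iterations.

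In this paper, we prove the following for every connected graph. Here $\varepsilon=(r_1r_2)^{-1/2}$, and $\Lambda\le 2d_{\max}$ is the largest Laplacian eigenvalue.

1. The iterates are bounded for all $r_1,r_2>0$ (Theorem 4.1).
2. If $2\Lambda r_1\le\eta r_2$ with a fixed $\eta<1$, every run eventually stays within $O(\varepsilon)$ of one point that minimizes $I$ on its cell. For small $\varepsilon$, the cut value is eventually constant (Theorem 4.2). This is our main result. It covers (1.1), with $\eta=2/39$.
3. If $r_1\le r_2$, a run either converges or oscillates with amplitude at least a constant times $\min\{1,\varepsilon\}$ (Theorem 4.3).
4. A convergent run exists for some penalties if and only if the graph has a *balanced pair* of vertex sets (Theorem 4.4).

These statements concern the exact projection onto $\pi$. The first also holds for the greedy projection implemented in [17], and so does the second with a larger ratio $r_2/r_1$.

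Section 2 recalls the continuous formulation, and Section 3 derives the properties of the sub-problems. The four theorems are proved in Section 4. Section 5 contains examples showing sharpness, and Section 6 concludes.

## 2. Review of Cheeger cut and 1-Laplacian for graphs

Let $G=(V,E)$ be a connected simple graph with $V=\{1,\dots,n\}$, $n\ge2$, and $m$ edges. Let $d_i$ be the degrees, $D=\mathrm{diag}(d_i)$ and $d=\sum_i d_i=2m$. For $\emptyset\ne S\subset V$, let $\partial S$ be its edge boundary, $\mathrm{Vol}(S)=\sum_{i\in S}d_i$ and $\phi(S)=|\partial S|/\mathrm{Vol}(S)$. The Cheeger constant is

$$h(G)=\min\{\phi(S):0<\mathrm{Vol}(S)\le d/2\}>0 .$$

Let $B$ be the $m\times n$ incidence matrix, $L=B^TB$, $\Lambda=\|L\|$ and $I(x)=\|Bx\|_1$. Norms without a subscript are Euclidean. Put $D^\pm(x)=\{i:\pm x_i>0\}$, $D^0(x)=\{i:x_i=0\}$, $\delta^\pm(x)=\mathrm{Vol}(D^\pm(x))$, and

$$X=\Big\{x:\sum_i d_i|x_i|=1\Big\},\qquad \pi=\{x\in X:\delta^+(x)\le d/2,\ \delta^-(x)\le d/2\}.$$

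The set $\pi$ is compact and lies in the unit ball. Chang [3] proved that $h(G)=\min_\pi I$.

Let $\mathrm{Sgn}$ be the subdifferential of the $\ell^1$-norm. A pair $(\mu,x)\in\mathbb R\times X$ is an eigenpair of the 1-Laplacian if $B^Tp=\mu Ds$ for some $p\in\mathrm{Sgn}(Bx)$ and $s\in\mathrm{Sgn}(x)$.

The *cell* $\Gamma(z)\subset\pi$ of $z\in\pi$ is the closed simplex with vertices $\mathrm{sign}(z_i)\mathbf e_i/d_i$, $z_i\ne0$. It contains $z$ in its relative interior. A *cut vector* is a vector $a=\pm\mathbf 1_S/\mathrm{Vol}(S)$ with $0<\mathrm{Vol}(S)\le d/2$. It satisfies $a\in\pi$ and $I(a)=\phi(S)$. Its *weight* in $z\in\pi$ is

$$\omega_a(z)=\mathrm{Vol}(S)\Big(\min_{i\in S}(\pm z_i)-\max\big\{0,\max_{i\notin S}(\pm z_i)\big\}\Big)_+ .$$

The weight is positive exactly when $S=\{i:\pm z_i>t\}$ for some $t>0$. We then call $S$ a *level set* of $z$. The next lemma is a form of the classical co-area formula.

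**Lemma 2.1.** *Let $z,z'\in\pi$.*

*(i) At most $n$ weights of $z$ are nonzero, and*
$$\sum_a\omega_a(z)=1,\qquad z=\sum_a\omega_a(z)a,\qquad I(z)=\sum_a\omega_a(z)I(a).$$

*(ii) $|\omega_a(z)-\omega_a(z')|\le d\|z-z'\|$.*

*(iii) If $\omega_a(z)>0$, then $a\in\Gamma(z)$. On each edge $e$ with $(Ba)_e\neq0$, the number $(Bz)_e$ then has the sign of $(Ba)_e$ and modulus at least $\omega_a(z)/d$.*

*Proof.* The number $\omega_a(z)/\mathrm{Vol}(S)$ is the length of the set of $t>0$ with $\{\pm z>t\}=S$. Part (i) follows by integrating $\mathbf 1_{\{z>t\}}-\mathbf 1_{\{-z>t\}}$ over $t>0$, since no cancellation occurs at a vertex or across an edge. Parts (ii) and (iii) follow from the formula for $\omega_a$. $\square$

In particular, $h(G)\le I\le1$ on $\pi$.

**Definition 2.1.** A point $z\in\pi$ is *cell-optimal* if it minimizes $I$ over $\Gamma(z)$.

**Lemma 2.2.** *For $z\in\pi$ and $\mu=I(z)$, the following are equivalent:*

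*(a) $z$ is cell-optimal;*

*(b) $\phi(T)\ge\mu$ for every nonempty $T$ contained in $D^+(z)$ or in $D^-(z)$;*

*(c) some $p\in\mathrm{Sgn}(Bz)$ satisfies $(B^Tp)_i=\mu d_i\,\mathrm{sign}(z_i)$ whenever $z_i\ne0$.*

*In this case, every level set $S$ of $z$ has $\phi(S)=\mu$.*

*Proof.* The sets $T$ in (b) are the supports of the cut vectors in $\Gamma(z)$. So Lemma 2.1 gives the equivalence of (a) and (b), and also the last claim. Since $z$ is relatively interior to $\Gamma(z)$, (a) holds exactly when some subgradient $B^Tp$ of $I$ at $z$ is constant on $\Gamma(z)$ as a linear form. The constant is $\langle p,Bz\rangle=\mu$, and evaluating at the vertices gives (c). $\square$

Property (c) is the eigenvalue equation on the support of $z$. Property (b) is the kind of optimality that the flow-based method of Lang and Rao [11] provides.

## 3. ADMM for finding Cheeger cuts

Put

$$\rho=r_1/r_2,\qquad \varepsilon=(r_1r_2)^{-1/2},\qquad A=I_n+\rho L,\qquad M=I_n-A^{-1}.$$

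Then $r_1\varepsilon=\sqrt\rho$ and $r_2\varepsilon=1/\sqrt\rho$. The matrix $M$ is positive semidefinite, with norm $\theta=\rho\Lambda/(1+\rho\Lambda)<1$.

**Algorithm 3.1** (Zhu [17]). Given any $(x^0,y^0,z^0;\lambda_1^0,\lambda_2^0)$, compute for $k\ge0$

$$\begin{aligned}
Ax^{k+1}&=\rho B^T(y^k+\lambda_1^k)+z^k-\lambda_2^k,\\
y^{k+1}&=\operatorname{argmin}_y\ \|y\|_1+\tfrac{r_1}{2}\|y-Bx^{k+1}+\lambda_1^k\|^2,\\
z^{k+1}&\in\operatorname{argmin}_{z\in\pi}\|z-b^{k+1}\|,\qquad b^{k+1}=x^{k+1}+\lambda_2^k,\\
\lambda_1^{k+1}&=\lambda_1^k+y^{k+1}-Bx^{k+1},\qquad \lambda_2^{k+1}=\lambda_2^k+x^{k+1}-z^{k+1}.
\end{aligned}$$

We call the resulting sequence an *exact run*. Ties in the $z$-step may be broken arbitrarily. A *run* is a sequence in which the $z$-step is replaced by any choice of $z^{k+1}\in\pi$.

### 3.1. The sub-problems for the variables x and y

Put $p^k=-r_1\lambda_1^k$.

**Lemma 3.1.** *In any run and for $k\ge1$, the vector $p^k$ lies in $\mathrm{Sgn}(y^k)$ and is the projection of $p^{k-1}+r_1Bx^k$ onto $[-1,1]^m$. Moreover,*

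$$b^k-z^{k-1}=\lambda_2^k+z^k-z^{k-1}=\rho B^T(\lambda_1^k-y^k+y^{k-1}), \tag{3.1}$$

*and for $k\ge2$,*

$$b^{k+1}-z^k=M(2\lambda_2^k-\lambda_2^{k-1})+e^k,\qquad \|e^k\|\le 3\sqrt{m\Lambda}/r_2. \tag{3.2}$$

*Proof.* The claims on $p^k$ are the optimality condition and the soft-thresholding formula for the $y$-step. Identity (3.1) is the $x$-step rewritten with the multiplier updates.

Substituting $y^k=Bx^k+\lambda_1^k-\lambda_1^{k-1}$ and $z^k=x^k-\lambda_2^k+\lambda_2^{k-1}$ into the $x$-step gives

$$A(x^{k+1}-x^k)=\rho B^T(2\lambda_1^k-\lambda_1^{k-1})-(2\lambda_2^k-\lambda_2^{k-1}).$$

Since $b^{k+1}-z^k=x^{k+1}-x^k+2\lambda_2^k-\lambda_2^{k-1}$, we get (3.2) with $e^k=\rho A^{-1}B^T(2\lambda_1^k-\lambda_1^{k-1})$. The bound follows from $\|\lambda_1^j\|\le\sqrt m/r_1$ for $j\ge1$. $\square$

### 3.2. The sub-problem for the variable z

To allow inexact projections, we call a run *$\kappa$-admissible*, where $\kappa\ge1$, if for all $k\ge2$:

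- **(Z1)** $z^k$ is the point of $\Gamma(z^k)$ nearest to $b^k$;
- **(Z2)** $\|b^k-z^k\|\le\kappa\|b^k-z^{k-1}\|$.

Exact runs are 1-admissible.

The greedy rule of [17] first finds a point $\tilde z\in X$ nearest to $b$, and accepts it if $\tilde z\in\pi$. Otherwise, say $\delta^+(\tilde z)>d/2$. The rule removes indices from $D^+(\tilde z)$ in increasing order of $\tilde z_i^2Q/(Q-d_i^2)$, where $Q=\sum_{\tilde z_i\ne0}d_i^2$, until the remaining volume is at most $d/2$. It then projects $b$ onto the closed cell with the remaining signs.

**Lemma 3.2.** *The greedy rule gives $\kappa$-admissible runs, with $\kappa$ depending only on $G$. If the greedy point is replaced by the projection of $b^k$ onto $\Gamma(z^{k-1})$ whenever the latter is closer, the runs are 1-admissible.*

*Proof.* A projection onto a cell satisfies (Z1), and the second claim follows. For the first, assume $\delta^+(\tilde z)>d/2$. Let $w\in\pi$ be nearest to $b$, at distance $R$. Then $\|\tilde z-b\|\le R$ and $\|\tilde z-w\|\le2R$.

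Removing $D^+(\tilde z)\setminus D^+(w)$ would meet the volume bound, and $\tilde z_i\le2R$ on this set. The factors $Q/(Q-d_i^2)$ lie in $[1,1+d_{\max}^2]$, so every entry that the rule removes is $O(R)$. At least one positive index remains, because $d_i\le d/2$. Moving the removed mass to that index gives a point of the chosen cell within $O(R)$ of $b$. Since $z^{k-1}\in\pi$, (Z2) follows. $\square$

We next describe the normals of $\pi$. Let $\mathcal S$ be the finite set of $s\in[-1,1]^n$ such that $\sum_i d_is_i=0$ and $|s_i|=1$ for all but at most one $i$. For $s\in\mathcal S$, we have $\langle Ds,z\rangle\le1$ on $X$. The set

$$\Gamma_s=\{z\in X:\langle Ds,z\rangle=1\}=\{z\in X:s\in\mathrm{Sgn}(z)\}$$

is a simplex. It lies in $\pi$, because $\{s=1\}$ and $\{s=-1\}$ each have volume at most $d/2$.

**Lemma 3.3.** *Let $z$ be a point of $\pi$ nearest to $b$, let $v$ be a positive multiple of $z-b$, and put $\mu=\langle v,z\rangle$. If $|\sum_iv_i|<2\mu$, then:*

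*(i) $z$ has at most one zero entry, or $\max\{\delta^+(z),\delta^-(z)\}=d/2$;*

*(ii) there is $s\in\mathcal S$ with $z\in\Gamma_s$ and $\|v-\mu Ds\|_1=|\sum_iv_i|$.*

*Proof.* If the segment $[z,w]$ lies in $\pi$, then $\langle v,w\rangle\ge\mu$. Equality holds for $w\in\Gamma(z)$. Hence $v_i=\mu d_i\,\mathrm{sign}(z_i)$ when $z_i\ne0$.

Put $\sigma_\pm=d/2-\delta^\pm(z)$. These are nonnegative integers with sum $\mathrm{Vol}(D^0(z))$. Taking $w=\pm\mathbf e_j/d_j$ for $j\in D^0(z)$ gives

$$d_j\le\sigma_+\ \Rightarrow\ v_j\ge\mu d_j,\qquad d_j\le\sigma_-\ \Rightarrow\ v_j\le-\mu d_j. \tag{3.3}$$

Suppose $|D^0(z)|\le1$. Set $s_i=\mathrm{sign}(z_i)$ on the support, and $s_j=(\sigma_+-\sigma_-)/d_j$ at the zero entry if there is one. Then $s\in\mathcal S$. The vector $v-\mu Ds$ has at most one nonzero entry, and its entries sum to $\sum_i v_i$. This gives (ii).

Suppose $|D^0(z)|\ge2$ and, by symmetry, $\sigma_+\le\sigma_-$. Since $\mu>0$, (3.3) forces $d_j>\sigma_+$ for all $j\in D^0(z)$. For distinct $j,j'\in D^0(z)$ we then have $d_j\le\sigma_++\sigma_--d_{j'}<\sigma_-$. Thus $v_j\le-\mu d_j$ on all of $D^0(z)$, and

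$$\sum_iv_i\le\mu(2\delta^+(z)-d)=-2\mu\sigma_+ .$$

The hypothesis gives $\sigma_+=0$, which proves (i). Take $s=1$ on $D^+(z)$ and $s=-1$ elsewhere. Then $s\in\mathcal S$ and $v-\mu Ds\le0$ entrywise, which proves (ii). $\square$

We shall also use the classical theorem for convex ADMM [7, Theorem 8]. Let $f,g$ be closed proper convex functions and let $K$ have full column rank. If $\min f(x)+g(Kx)$ has a Kuhn–Tucker pair, then the primal iterates and the multipliers of ADMM converge. Taking $f=0$ and $Kx=(\sqrt{r_1}Bx,\sqrt{r_2}x)$ gives:

**(C)** *If $\pi$ is replaced by a nonempty compact convex set, every exact run of Algorithm 3.1 converges.*

## 4. Convergence analysis

We measure the asymptotic distance of a run from a point $w\in\mathbb R^n$ by

$$\mathcal E(w)=\limsup_{k\to\infty}\big(\|x^k-w\|+\|y^k-Bw\|+\|z^k-w\|\big).$$

### 4.1. Boundedness for all penalty parameters

**Theorem 4.1.** *For all $r_1,r_2>0$, every run is bounded, and*

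$$\limsup_{k\to\infty}\|\lambda_2^k\|\le\frac{2+3\sqrt{m\Lambda}/r_2}{(1-\sqrt\theta)^2}.$$

*Proof.* By (3.1) and (3.2),

$$\lambda_2^{k+1}=2M\lambda_2^k-M\lambda_2^{k-1}+f^k,\qquad f^k=e^k+z^k-z^{k+1},$$

and $\|f^k\|\le2+3\sqrt{m\Lambda}/r_2$. The normal matrix $Z=M+\mathrm i(M-M^2)^{1/2}$ satisfies $Z+\bar Z=2M$, $Z\bar Z=M$ and $\|Z\|=\sqrt\theta<1$. With $\zeta^k=\lambda_2^k-\bar Z\lambda_2^{k-1}$, we obtain

$$\zeta^{k+1}=Z\zeta^k+f^k,\qquad \lambda_2^k=\bar Z\lambda_2^{k-1}+\zeta^k.$$

Summing two geometric series gives the estimate. The sequences $z^k$ and $\lambda_1^k$ are bounded. Hence so are $x^k=z^k+\lambda_2^k-\lambda_2^{k-1}$ and $y^k=Bx^k+\lambda_1^k-\lambda_1^{k-1}$. $\square$

### 4.2. Localization near a cell-optimal point

Fix $\kappa\ge1$ and $\eta\in(0,1)$. In this subsection, we consider a $\kappa$-admissible run with

$$(3\kappa-1)\Lambda r_1\le\eta\, r_2. \tag{4.1}$$

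Then $\rho\le1$, $I_n\preceq A\preceq\frac32I_n$ and $1-3\kappa\theta\ge\frac23(1-\eta)$. All constants, including those in $O(\cdot)$, depend only on $G$, $\kappa$ and $\eta$. We write $\langle v,w\rangle_A=\langle Av,w\rangle$ and

$$u^k=A^{-1}(z^k+\rho B^Ty^k).$$

**Lemma 4.1.** *There is a constant $C_1$ such that, with $\tau=C_1\varepsilon$, the following hold for all $k\ge k_0$, where $k_0$ depends on the run.*

*(i) The vectors $z^k-z^{k-1}$, $x^k-z^k$, $y^k-Bz^k$ and $u^k-z^k$ have norm at most $\tau$.*

*(ii) If $\omega_a(z^k)>\tau$ and $w\in\Gamma(z^k)$, then*

$$r_2\langle u^{k-1}-u^k,w-a\rangle_A\le I(w)-I(a). \tag{4.2}$$

*Proof.* Let $\ell=\limsup\|\lambda_2^k\|$, which is finite by Theorem 4.1. Since $\lambda_2^{k+1}=b^{k+1}-z^{k+1}$, (Z2) and (3.2) give

$$\ell\le3\kappa\theta\ell+3\kappa\sqrt{m\Lambda}/r_2 .$$

So $\lambda_2^k=O(1/r_2)$ for large $k$. The same bound follows for $x^k-z^k$ and, by (3.1) and (3.2), for $z^k-z^{k-1}$. Note that $1/r_2\le\varepsilon$.

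Let $J=\lceil\rho^{-1/2}\rceil$, so that $(J+1)/r_2\le3\varepsilon$. There is thus a constant $C_2$ such that, for large $k$,

$$\|Bx^j-Bz^k\|\le C_2\varepsilon\qquad(k-J\le j\le k).$$

Suppose $(Bz^k)_e>(C_2+2)\varepsilon$. For these $j$, Lemma 3.1 gives $p_e^j\ge\min\{1,p_e^{j-1}+2\sqrt\rho\}$. As $J\sqrt\rho\ge1$, it follows that $p_e^{k-1}=p_e^k=1$. The negative case is symmetric, so

$$|(Bz^k)_e|>(C_2+2)\varepsilon\ \Longrightarrow\ p_e^{k-1}=p_e^k=\mathrm{sign}\,(Bz^k)_e. \tag{4.3}$$

Now $|(y^k-Bx^k)_e|=|p_e^k-p_e^{k-1}|/r_1$. This is zero on the edges in (4.3), and at most $|(Bx^k)_e|=O(\varepsilon)$ on the others. Hence $y^k-Bz^k=O(\varepsilon)$ and

$$u^k-z^k=\rho A^{-1}B^T(y^k-Bz^k)=O(\varepsilon).$$

This proves (i). We also take $C_1\ge d(C_2+2)$.

For (ii), identity (3.1) reads

$$r_2A(u^{k-1}-u^k)=B^Tp^k+r_2\lambda_2^k .$$

Both $a$ and $w$ lie in $\Gamma(z^k)$, so (Z1) gives $\langle\lambda_2^k,w-a\rangle=0$. Lemma 2.1(iii) and (4.3) give $\langle p^k,Ba\rangle=I(a)$. Finally, $\langle p^k,Bw\rangle\le I(w)$. $\square$

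Write $\Delta(k,l)=I(z^k)-I(z^l)$. We first bound this decrease from below when the same cut vectors carry almost all the weight at both ends of a time interval.

**Lemma 4.2.** *There are constants $c_0,C_0>0$ with the following property. Let $\alpha\ge1$ and $k_0\le k<l$. Let $\Sigma$ be a nonempty set of cut vectors such that*

- *$\omega_a(z^j)>\tau$ for all $a\in\Sigma$ and $k<j\le l$;*
- *$\omega_a(z^k)\le\alpha\tau$ and $\omega_a(z^l)\le\alpha\tau$ for all $a\notin\Sigma$.*

*Then $\Delta(k,l)\ge c_0\|z^k-z^l\|-C_0\alpha\tau$.*

*Proof.* Fix $a_0\in\Sigma$. Let $P$ be the $A$-orthogonal projection onto $U=\mathrm{span}\{a-a_0:a\in\Sigma\}$. Put $t=(l-k)/r_2$ and $\xi=P(u^k-u^l)/t$.

For $a\in\Sigma$, inequality (4.2) applies to the pair $a,a_0$ in both orders, so it is an equality. Summing over $k<j\le l$ gives

$$\langle\xi,a-a_0\rangle_A=I(a)-I(a_0)\qquad(a\in\Sigma).$$

The linear form $\langle\xi,\cdot\rangle_A$ on $U$ is therefore determined by $\Sigma$. There are finitely many sets $\Sigma$, and $I_n\preceq A\preceq\frac32I_n$. Hence either $\xi=0$, or $\|\xi\|_A$ lies between two positive constants.

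Let

$$v=\sum_{a\in\Sigma}\big(\omega_a(z^k)-\omega_a(z^l)\big)(a-a_0)\in U.$$

Since the weights sum to one, Lemma 2.1(i) gives

$$z^k-z^l=v+O(\alpha\tau),\qquad \Delta(k,l)=\langle\xi,v\rangle_A+O(\alpha\tau).$$

By Lemma 4.1(i), also $t\xi=v+O(\alpha\tau)$. Consequently,

$$\Delta(k,l)=t\|\xi\|_A^2+O(\alpha\tau)\ge c_0\|t\xi\|-O(\alpha\tau)\ge c_0\|z^k-z^l\|-O(\alpha\tau).\qquad\square$$

The dominant cut vectors may change many times along a run. The next lemma shows that the resulting errors do not add up.

**Lemma 4.3.** *There are constants $\beta,\gamma>0$ such that*

$$\Delta(k,l)\ge\beta\|z^k-z^l\|-\gamma\tau\qquad\text{for all } l\ge k\ge k_0. \tag{4.4}$$

*Proof.* Let $W_q(z)$ be the $q$-th largest weight of $z$. We prove the following by downward induction on $q=n+1,\dots,1$.

> $(H_q)$ There are constants $\alpha_q\ge1$ and $\beta_q,\gamma_q>0$ such that (4.4) holds with $\beta_q,\gamma_q$ whenever $W_q(z^j)>\alpha_q\tau$ for all $j\in[k,l]$.

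Since $W_{n+1}=0$, the statement $(H_{n+1})$ is vacuous. Assume $(H_{q+1})$, and write $\alpha=\alpha_{q+1}$ and $\beta'=\beta_{q+1}$. Call an index $j$ *low* if $W_{q+1}(z^j)\le\alpha\tau$.

There is a constant $\gamma'$ such that

$$\Delta(j,j')\ge\beta'\|z^j-z^{j'}\|-\gamma'\tau \tag{4.5}$$

whenever $k_0\le j\le j'$ and no index strictly between them is low. Indeed, $(H_{q+1})$ applies to $[j+1,j'-1]$ if this interval is nonempty. The steps at the two ends have length at most $\tau$, and $I$ is Lipschitz.

Set

$$R=(4\gamma'+2C_0\alpha)/\beta',\qquad \alpha_q=\alpha+dR.$$

Suppose $W_q(z^j)>\alpha_q\tau$ on $[k,l]$. If this interval has no low index, we use (4.5). Otherwise, let $k_1<\dots<k_N$ be its low indices. At time $k_i$, exactly $q$ weights exceed $\alpha_q\tau$, and all the others are at most $\alpha\tau$. Let $\Sigma_i$ be the set of these $q$ cut vectors. For $i<N$, put

$$R_i=\max_{k_i\le j\le k_{i+1}}\|z^j-z^{k_i}\|.$$

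Call $[k_i,k_{i+1}]$ *short* if $R_i\le R\tau$, and *long* otherwise.

On a short interval, Lemma 2.1(ii) shows that each $a\in\Sigma_i$ keeps a weight greater than $(\alpha_q-dR)\tau=\alpha\tau\ge\tau$. In particular, $\Sigma_{i+1}=\Sigma_i$. So Lemma 4.2 applies to each maximal block of consecutive short intervals, with a single error $C_0\alpha\tau$ for the whole block.

On a long interval, split at an index where $R_i$ is attained and apply (4.5) to both parts. By the choice of $R$,

$$\Delta(k_i,k_{i+1})\ge\beta'R_i-2\gamma'\tau\ge\tfrac{\beta'}2\|z^{k_i}-z^{k_{i+1}}\|+C_0\alpha\tau .$$

The number of blocks exceeds the number of long intervals by at most one. Thus all block errors but one are cancelled. Add these estimates, together with (4.5) on $[k,k_1]$ and $[k_N,l]$. The triangle inequality then gives $(H_q)$ with

$$\beta_q=\min\{c_0,\beta'/2\},\qquad \gamma_q=2\gamma'+C_0\alpha .$$

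Finally, $W_1\ge1/n$ on $\pi$. If $\alpha_1\tau<1/n$, then $(H_1)$ applies to every interval. Otherwise (4.4) holds with a large $\gamma$, because $\|z\|\le1$ and $0\le I(z)\le1$ on $\pi$. $\square$

**Theorem 4.2.** *Let $\kappa\ge1$ and $0<\eta<1$. There is a constant $C=C(G,\kappa,\eta)$ such that every $\kappa$-admissible run satisfying (4.1), from any initial guess, has a cell-optimal point $z^*\in\pi$ with*

$$\mathcal E(z^*)\le\frac{C}{\sqrt{r_1r_2}}. \tag{4.6}$$

*Suppose also that $\sqrt{r_1r_2}>Cnd$, and let $S^k$ be a level set of $z^k$ of largest weight. Then, for all large $k$, $S^k$ is a level set of $z^*$ and*

$$\phi(S^k)=I(z^*)=\min_{\emptyset\ne T\subset S^k}\phi(T). \tag{4.7}$$

*Proof.* Choose $k_*\ge k_0$ with $I(z^{k_*})\le\inf_{k\ge k_0}I(z^k)+\tau$. By Lemma 4.3,

$$\|z^k-z^{k_*}\|\le C_3\tau\quad(k\ge k_*),\qquad C_3=(1+\gamma)/\beta .$$

Put $C_4=1+dC_3$ and $\Sigma=\{a:\omega_a(z^{k_*})>C_4\tau\}$. The weights outside $\Sigma$ sum to at most $nC_4\tau$.

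If $\Sigma$ is empty, take $z^*=\mathbf e_1/d_1$. It is cell-optimal because its cell is a point. Otherwise, take

$$z^*=\sum_{a\in\Sigma}\omega_a(z^{k_*})\,a\Big/\sum_{a\in\Sigma}\omega_a(z^{k_*}).$$

In both cases $\|z^*-z^{k_*}\|\le2nC_4\tau$. Together with Lemma 4.1(i), this gives (4.6).

It remains to check cell-optimality when $\Sigma\neq\emptyset$. For $a\in\Sigma$ and $k\ge k_*$, Lemma 2.1 gives $\omega_a(z^k)>\tau$ and $a\in\Gamma(z^k)$. Hence $z^*\in\Gamma(z^k)\subset\pi$ and $\Gamma(z^*)\subset\Gamma(z^k)$. For $w\in\Gamma(z^*)$, summing (4.2) yields

$$r_2\langle u^{k_*}-u^l,w-a\rangle_A\le(l-k_*)\big(I(w)-I(a)\big).$$

The left side is bounded as $l\to\infty$, so $I(w)\ge I(a)$ for all $a\in\Sigma$. By convexity, $I(w)\ge I(z^*)$.

For the last claim, the largest weight of $z^k$ is at least $1/n$, while $d\|z^k-z^*\|<1/n$ for large $k$. By Lemma 2.1(ii), the same cut vector has positive weight in $z^*$. Lemma 2.2 now gives (4.7). $\square$

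### 4.3. Convergence or oscillation

We now show that an exact run cannot keep oscillating on a scale much smaller than that of (4.6).

**Theorem 4.3.** *There is $c=c(G)>0$ with the following property. If $r_1\le r_2$, then every exact run either converges or satisfies*

$$\mathcal E(w)\ge c\min\{1,(r_1r_2)^{-1/2}\}\qquad\text{for all } w\in\mathbb R^n.$$

*Proof.* In this proof, constants depend only on $G$. Assume $\mathcal E(w)<\delta\min\{1,\varepsilon\}$ for some $w$. We show that the run converges if $\delta\in(0,1)$ is small enough.

All indices below are large. Let $\mu\in[h(G),1]$ be the value of $I(z^k)$ at one fixed large index. Using (3.1), put

$$t^k=r_2(z^k-z^{k-1}),\qquad F^k=r_2(z^{k-1}-b^k)=B^T\big(p^k+r_1(y^k-y^{k-1})\big).$$

Both $r_1(y^k-y^{k-1})$ and $p^k-p^{k-1}=r_1(Bx^k-y^k)$ are $O(\delta\sqrt\rho)$. Also, $\langle p^k,y^k\rangle=\|y^k\|_1$ and $y^k-Bz^k=O(\delta)$. Therefore

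$$\sum_iF_i^k=0,\quad F^k=O(1),\quad F^{k+1}-F^k=O(\delta\sqrt\rho),\quad \langle F^k,z^k\rangle=\mu+O(\delta). \tag{4.8}$$

The inequality $\|b^k-z^k\|\le\|b^k-z^{k-1}\|$ is equivalent to

$$\tfrac12\|t^k\|^2\le-\langle F^k,t^k\rangle. \tag{4.9}$$

*Step 1: small steps.* Apply Lemma 3.3 to $v=F^k+t^k=r_2(z^k-b^k)$. By (4.8), there are constants $t_0,C_5>0$ such that, whenever $\delta\le t_0$ and $\|t^k\|\le t_0$, some $s^k\in\mathcal S$ satisfies

$$z^k\in\Gamma_{s^k},\qquad \|F^k-\mu Ds^k\|\le C_5(\delta+\|t^k\|). \tag{4.10}$$

Since $\mathcal S$ is finite and $\mu\ge h(G)$, we may decrease $t_0$ so that the vectors $\mu Ds$, $s\in\mathcal S$, are more than $4C_5t_0$ apart.

*Step 2: all small steps end in the same cell.* Let $J=\lceil\rho^{-1/2}\rceil\ge r_2\varepsilon$. By (4.8), $F^j-F^k=O(\delta)$ for $k\le j\le k+J$. Summing (4.9) gives

$$\frac12\sum_{j=k+1}^{k+J}\|t^j\|^2\le-r_2\langle F^k,z^{k+J}-z^k\rangle+O(\delta)\sum_{j=k+1}^{k+J}\|t^j\|.$$

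The first term on the right is $O(\delta J)$. By Young's inequality, $\sum_j\|t^j\|^2=O(\delta J)$. So every such window contains an index with $\|t^j\|=O(\sqrt\delta)$.

By (4.10), every $F^k$ is then within $O(\sqrt\delta)$ of some vector $\mu Ds$. Consecutive $F^k$ differ by $O(\delta)$, so for small $\delta$ this $s$ does not depend on $k$. Using the separation in Step 1 once more, we obtain

$$F^k=\mu Ds+O(\sqrt\delta),\qquad\text{and}\qquad \|t^k\|\le t_0\ \Rightarrow\ z^k\in\Gamma_s. \tag{4.11}$$

In particular, $z^k\in\Gamma_s$ infinitely often.

*Step 3: the run cannot leave this cell and return.* Let $\Phi_k=\mu r_2(1-\langle Ds,z^k\rangle)\ge0$. It vanishes exactly when $z^k\in\Gamma_s$. By (4.9), (4.11) and Young's inequality,

$$\Phi_k-\Phi_{k-1}=-\langle\mu Ds,t^k\rangle\ge\tfrac14\|t^k\|^2-C_6\delta .$$

Take $\delta<t_0^2/(8C_6)$. If $\Phi_k>0$, then $\|t^k\|>t_0$ by (4.11). It follows that $\Phi_k\ge t_0^2/4-C_6\delta$, and hence $\Phi_{k+1}\ge t_0^2/4-2C_6\delta>0$. By induction, the run never returns to $\Gamma_s$, contrary to Step 2.

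Thus $z^k\in\Gamma_s$ for all large $k$. Since $\Gamma_s\subset\pi$, the point $z^k$ is then the projection of $b^k$ onto $\Gamma_s$. The run converges by (C). $\square$

Whether convergence is possible turns out to be a combinatorial question.

**Definition 4.1.** A *balanced pair of ratio $\mu$* consists of disjoint nonempty sets $S_+,S_-\subset V$ such that:

- each has volume at most $d/2$, and together they miss at most one vertex;
- $\phi(S_+)=\phi(S_-)=\mu$;
- $\phi(T)\ge\mu$ for every nonempty $T$ contained in $S_+$ or in $S_-$.

**Theorem 4.4.** *(i) Let $r_1,r_2>0$ be arbitrary. If $z^k\to z$ in an exact run, then $(I(z),z)$ is an eigenpair of the 1-Laplacian, and $G$ has a balanced pair of ratio $I(z)$.*

*(ii) If $G$ has a balanced pair of ratio $\mu$, then for every $r_1>0$ and all large $r_2$ there is a constant exact run with $I(z^k)=\mu$.*

*Proof.* (i) The run is bounded by Theorem 4.1. By a diagonal argument, there are $k_i\to\infty$ such that the iterates with indices $k_i+j$ converge for each $j\ge0$. The relations defining Algorithm 3.1 are closed, so the limits form an exact run whose $z$-component is constantly $z$. This is also an exact run for the convex set $\{z\}$, so it converges by (C). Its limit is a fixed point of Algorithm 3.1.

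At this fixed point, $x=z$, $y=Bz$ and $p\in\mathrm{Sgn}(Bz)$. By (3.1), $z$ is a point of $\pi$ nearest to $z-B^Tp/r_2$. Apply Lemma 3.3 with $v=B^Tp$, for which $\sum_iv_i=0$ and $\mu=I(z)>0$. We get $B^Tp=\mu Ds$ with $s\in\mathcal S\cap\mathrm{Sgn}(z)$. So $(\mu,z)$ is an eigenpair. By Lemma 2.2, $z$ is cell-optimal, and each nonempty $D^\pm(z)$ has ratio $\mu$.

Suppose $\delta^+(z)=d/2$; the case $\delta^-(z)=d/2$ is symmetric. Take $S_+=D^+(z)$ and $S_-=V\setminus S_+$. Then $\phi(S_-)=\phi(S_+)=\mu$ and $s=\pm1$ on $S_\pm$. For $T\subset S_\pm$,

$$\mu\,\mathrm{Vol}(T)=|\langle p,B\mathbf 1_T\rangle|\le|\partial T|,$$

so the pair is balanced.

If both $\delta^\pm(z)<d/2$, then $z$ has exactly one zero entry by Lemma 3.3(i). Both sets $D^\pm(z)$ are nonempty, since every degree is at most $d/2$. They form a balanced pair by Lemma 2.2.

(ii) Put $z=(\mathbf 1_{S_+}-\mathbf 1_{S_-})/\mathrm{Vol}(S_+\cup S_-)$, so that $I(z)=\mu$. Let $s\in\mathcal S$ equal $\pm1$ on $S_\pm$, as in the proof of Lemma 3.3. By Lemma 2.2, some $p\in\mathrm{Sgn}(Bz)$ satisfies $B^Tp=\mu Ds$ on $S_+\cup S_-$. Both sides have zero sum, so they agree everywhere.

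A point $w\in\pi$ near $z$ has the signs of $z$ on $S_\pm$. If there is a missing vertex $j$ and $\pm w_j>0$, then $\mathrm{Vol}(S_\pm)+d_j\le d/2$, which forces $s_j=\pm1$. Hence $\pi$ coincides with $\Gamma_s$ near $z$. Since $Ds$ is normal to $\Gamma_s$, the point $z$ is the nearest point of $\pi$ to $z-\mu Ds/r_2$ for large $r_2$. Substitution shows that $(z,Bz,z;-p/r_1,-B^Tp/r_2)$ is a fixed point. $\square$

Theorems 4.2–4.4 together give the exact order of the oscillation.

**Corollary 4.1.** *If $G$ has no balanced pair, then $z^k$ diverges in every exact run. If moreover $2\Lambda r_1\le\eta r_2$ with $\eta<1$, and $r_1r_2\ge1$, then every exact run satisfies*

$$\frac{c(G)}{\sqrt{r_1r_2}}\le\inf_w\mathcal E(w)\le\frac{C(G,1,\eta)}{\sqrt{r_1r_2}}.$$

## 5. Examples

**Example 5.1** (graphs with no convergent run). Let $t\ge2$, and attach a pendant vertex $v$ to a vertex $v'$ of the complete graph $K_{2t+1}$. Then $d/2=2t^2+t+1$, while any $t+1$ clique vertices have volume at least $2t^2+2t>d/2$. In a balanced pair, each set would therefore contain exactly $t$ clique vertices, and $v$ would lie in one of them, say $S_+$.

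If $v'\in S_+$, then

$$\phi(S_+)=\frac{t(t+1)}{2t^2+2}\ne\frac{t(t+1)}{2t^2}=\phi(S_-).$$

If $v'\notin S_+$, then

$$\phi(S_+\setminus\{v\})=\frac{t(t+1)}{2t^2}<\frac{t(t+1)+1}{2t^2+1}=\phi(S_+).$$

So there is no balanced pair, and Corollary 4.1 applies. In particular, the convergent subsequence in [17, Theorem 4.1] cannot be replaced by the whole sequence under any condition on the penalties.

**Example 5.2** (a Cockroach graph). The graph $C_{12}$ of [17] has $d=26$, $d_{\max}=3$ and $h(G)=1/5$ [17, Table 1]. In a balanced pair of ratio $1/5$, both volumes would be multiples of 5, and so at most 10. The missing volume would be at least 6, which is too much for one vertex. Hence no exact run on $C_{12}$ converges to a minimizer of $I$ over $\pi$. This is consistent with the successful experiments in [17], since a cut can be read off from iterates that do not converge.

**Example 5.3** (sharpness of the threshold $2\Lambda$). Let $G$ be regular, and let $s\in\{\pm1\}^n$ satisfy $Ls=\nu s$ with $\nu>0$. Then $\sum_i s_i=0$, so $\pm s/d\in\pi$. Suppose

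$$K:=\frac{\nu r_1}{r_2}>\frac12,\qquad r_1>\max\Big\{\frac{3Kd}{4K-2},\frac{(1+K)d}{3}\Big\}.$$

Define

$$\ell=-\frac{2(1+K)/d+3K/(2r_1)}{1+4K},\qquad \xi=2\ell+\frac1d .$$

The two bounds on $r_1$ say that $\ell+1/d>0$ and $\xi+1/r_1<0$. We claim that

$$(x^k,y^k,z^k;\lambda_1^k,\lambda_2^k)=(-1)^k\Big(\xi s,\ \big(\xi+\tfrac1{r_1}\big)Bs,\ \frac sd;\ \frac{Bs}{2r_1},\ \ell s\Big)$$

is an exact run.

The multiplier updates hold by substitution. The $x$-step, in the form (3.1), reads $\ell+2/d=-K(2\xi+3/(2r_1))$, which is the definition of $\ell$. The $y$-step holds because $Bs$ has entries in $\{0,\pm2\}$, so that $p^k=-(-1)^kBs/2\in\mathrm{Sgn}(y^k)$.

For the $z$-step, $b^k=(-1)^k(\ell+1/d)s$ is a positive multiple of $z^k$. By regularity, $z^k$ both minimizes $\|w\|$ and maximizes $\langle w,z^k\rangle$ over $w\in X$. It is therefore nearest to $b^k$.

This run has $\mathcal E(w)\ge\sqrt n/d$ for every $w$, however large the penalties are. On a regular bipartite graph we may take $\nu=\Lambda$. There, (4.6) fails for every fixed ratio $r_2/r_1<2\Lambda$.

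On the Petersen graph, take $s=1$ on the outer cycle and $s=-1$ on the inner one, so that $\nu=2$ and $d=30$. The two-cycle then exists for the values $r_1=r_2=100$ used in [17].

## 6. Conclusion

The ADMM of [17] is bounded for all penalties. Above the sharp ratio $r_2/r_1=2\Lambda$, each exact run settles within $O((r_1r_2)^{-1/2})$ of one cell-optimal point, and for large penalties its cut value becomes constant. Convergence of the iterates themselves requires a balanced pair. Without one, the oscillation in this regime has exactly the order $(r_1r_2)^{-1/2}$.

These results do not assert that the cut found is a Cheeger cut. For a run that does not converge, we have proved the eigenvalue equation for $z^*$ only on its support. Also, the constant in Theorem 4.2 comes from an induction over $n$ levels, and we have no polynomial bound for it. Whether $z^*$ can always be chosen to be an eigenvector, and whether the constant can be made polynomial in $n$, remain open.
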